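\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\logit}{logit}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ps}{\hat p^{\star}}
\newcommand{\vv}{\,\|\,}

\title{The Sample Complexity of Discrete Distribution Estimation\\ in KL Divergence Is a Chi-Squared Quantile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the number of samples needed to estimate a distribution on $k$ symbols to within KL divergence $\eps$ with probability $1-\delta$, which was known up to constant factors. We show that for large $k$ it equals $\chi^2_{k-1}(\delta)/(2\eps)-\Theta(k)$, where $\chi^2_{k-1}(\delta)$ is the upper $\delta$-quantile of the chi-squared law, provided that $\log(1/\delta)\le(1/4-o(1))k/\log^2k$. The upper bound has no error term: a simple smoothed estimator obeys the chi-squared quantile for every distribution and every sample size. We also prove that the condition on $\delta$ is sharp, including the constant $1/4$.
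\end{abstract}

\section{Introduction}

Learning a distribution on a finite alphabet from independent samples is among the oldest tasks in statistics. When the estimate is used for prediction or compression, its error is measured by the Kullback--Leibler (KL) divergence. Canonne, Sun, and Suresh~\cite{CSS} asked how many samples this task takes if the failure probability must be small. Their question has since been answered up to constant factors. Here we answer it, for large alphabets and down to almost exponentially small failure probabilities, up to an additive term that depends on neither the accuracy nor the confidence.

Write $\Delta_k$ for the set of distributions on $[k]=\{1,\dots,k\}$. An estimator $\hat p$ receives $n$ independent samples from an unknown $p\in\Delta_k$, in which symbol $i$ appears $N_i$ times. Its loss is
\[
\KL(p\vv\hat p)=\sum_{i=1}^kp_i\log\frac{p_i}{\hat p_i},
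\]
with natural logarithms. The \emph{sample complexity} $n^*(k,\eps,\delta)$ is the least $n$ for which some estimator has $\Pr(\KL(p\vv\hat p)>\eps)\le\delta$ for all $p\in\Delta_k$. Let $\chi^2_{k-1}(\delta)$ be the number that a chi-squared variable with $k-1$ degrees of freedom exceeds with probability $\delta$. Throughout, $\delta\le1/2$ and
\[
L=\log\frac1\delta,\qquad L_k=\frac{k}{4\log^2k}.
\]

\paragraph{Smoothed estimators.}
The empirical distribution has infinite loss as soon as it misses a symbol, so the counts have to be smoothed. The Laplace estimator $\hat p^1_i=(N_i+1)/(n+k)$ adds one to each count. Braess and Sauer~\cite{BS} add $1/2$, $1$, or $3/4$ according to whether the count is zero, one, or larger. We use a small modification of their rule:
\begin{equation}\label{eq:est}
\ps_i=\frac{f(N_i)}{\sum_lf(N_l)},\qquad f(0)=0.49,\quad f(1)=2,\quad f(j)=j+\tfrac23\ \text{ for }j\ge2.
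\end{equation}
It does not depend on $\eps$ or $\delta$.

\paragraph{Minimax rates and tail bounds.}
For fixed $k$, the minimax expected loss is $(1+o(1))\frac{k-1}{2n}$~\cite{BS}; growing alphabets are studied in~\cite{Pan}. Tail bounds for the Laplace estimator were given in~\cite{BGPV,HJW}. The aim of~\cite{CSS} was to split such a bound into the expectation and a smaller deviation term, and their result is
\[
\KL(p\vv\hat p^1)\le\EE[\KL(p\vv\hat p^1)]+O\bigg(\frac{\sqrt k\log^{5/2}(k/\delta)}{n}+\frac k{n^{3/2}}\bigg)
\]
with probability $1-\delta$. Mourtada~\cite{Mou} then showed that the best guarantee available to any estimator has order $(k+L\log k)/n$, with constants $110000$ in the upper bound and $1/5000$ in the lower bound. Van der Hoeven, Olkhovskaya, and van Erven~\cite{HOE} independently obtained this rate up to a factor $\log\log k$, and Louati~\cite{Lou} extended it to conditional distributions.

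There is a natural candidate for the exact answer. If $p$ is fixed and has full support, then $2n\KL(p\vv\hat p)$ converges in law to $\chi^2_{k-1}$ for each of the estimators above. This approximation is used heuristically in~\cite[Appendix~A]{CSS} to explain simulations, and it serves as the ideal benchmark in~\cite{Mou,HOE}. However, the convergence is not uniform in $p$, and it says nothing about symbols that are expected to appear only a few times. The lower bounds of~\cite{Mou,HOE} show that the benchmark is unattainable when $L\gg k/\log k$. Our main result is that it is attained \emph{exactly} up to a sharp threshold.

\begin{theorem}[Main theorem; see Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:threshold}]\label{thm:main}
Let $\eta\in(0,1)$ and $k\ge k_0(\eta)$. If $L\le(1-\eta)L_k$, then for every $n\ge1$,
\begin{equation}\label{eq:main}
\max_{p\in\Delta_k}\Pr\bigg(\KL(p\vv\ps)>\frac{\chi^2_{k-1}(\delta)}{2n}\bigg)\le\delta,
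\end{equation}
and for every $\eps\in(0,1/3]$, with an absolute constant $C$,
\begin{equation}\label{eq:sc}
\frac{\chi^2_{k-1}(\delta)}{2\eps}-Ck\ \le\ n^*(k,\eps,\delta)\ \le\ \frac{\chi^2_{k-1}(\delta)}{2\eps}-\frac k8 .
\end{equation}
If instead $L\ge(1+\eta)L_k$, then no estimator satisfies~\eqref{eq:main} for any $n\ge(k+L)\log^2k$.
\end{theorem}

We have not computed $k_0$ and $C$, and we make no claim for small alphabets. Inequality~\eqref{eq:main} says that the KL ball around $\ps$ whose radius is read from the chi-squared table is a valid confidence region, with no condition on the expected counts. It also gives a decomposition of the kind sought in~\cite{CSS}, now with the minimax expectation in front: with probability $1-\delta$,
\[
\KL(p\vv\ps)\le\frac{k-1}{2n}+\frac{\sqrt{kL}+L}{n}.
\]

One may ask what takes over beyond the threshold. Let $R$ be the infimum of the losses that can be guaranteed with probability $1-\delta$ for all $p$. For $n\ge k^2$ and $1\ll L\le k/10$, our bounds give
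\[
nR-\frac k2=(1+o(1))\cdot
\begin{cases}
\sqrt{kL}&\text{if }L\le L_k,\\[2pt]
L\log k+\dfrac{k}{4\log k}&\text{if }L\ge L_k.
\end{cases}
\]
Below the threshold, the worst failures consist of many small errors. Above it, they also involve a single symbol of large mass that is absent from the sample.

\begin{remark}
Rates of convergence to the chi-squared law are known for multinomial goodness-of-fit statistics; see~\cite{GU,Gau} and the overview in~\cite{PU}. These results bound the absolute error by a quantity that deteriorates as $\min_ip_i\to0$. For~\eqref{eq:main} we need the \emph{sign} of the error, for all $p$ and far into the tail.
\end{remark}

We close with the application considered in~\cite{BGPV,CSS}: learning a Bayesian network on a known tree with $d$ nodes and alphabet size $k$. Apply~\eqref{eq:est} to the pair of variables on each edge, and derive the root marginal and the conditional distributions from these estimates. By the chain rule, the loss is at most the sum of the $d-1$ edge losses. For large $k$ and $\log(d/\delta)\le(1-\eta)L_{k^2}$, a union bound therefore shows that
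\[
n\ge\frac d\eps\bigg(\frac{k^2}2+k\sqrt{\log\frac d\delta}+\log\frac d\delta\bigg)
\]
samples suffice, with no hidden constant.

\section{Analysis sketch}\label{sec:sketch}

Let $D(x,y)=x\log(x/y)-x+y\ge0$, $\theta_i=np_i$, and $F=\sum_if(N_i)$. Then
\begin{equation}\label{eq:split}
n\KL(p\vv\ps)=\sum_{i=1}^kD(\theta_i,f(N_i))-D(n,F).
\end{equation}
We want to compare the sum with a gamma variable $G$ of shape $a=(k-1)/2$ and rate one. Let $g$ be the density of $G$, and let $x_{k,\delta}=\chi^2_{k-1}(\delta)/2$ be its upper $\delta$-quantile. The median bound of~\cite{CR} and the tail bound of~\cite{LM} give
\begin{equation}\label{eq:quantile}
a-1\le x_{k,\delta}\le a+\sqrt{kL}+L.
\end{equation}

The usual concentration inequalities cannot prove~\eqref{eq:main}. They overestimate even the tail of $G$, whereas~\eqref{eq:main} becomes an equality as $n\to\infty$. Instead we show that the main difference between the sum and $G$ is a shift to the left, of order
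\[
W=\sum_{i=1}^k\min(1,1/\theta_i).
\]
All other effects, including skewness, dependence, and discreteness, must then be shown to matter less than this shift. The difficulty is that $W$ can be as large as $k$, and can also be arbitrarily small.

The threshold enters as follows. To reach the quantile $x_{k,\delta}$ we tilt the law of the sum exponentially, with parameter $s\approx2\sqrt{L/k}$. A symbol of expected count $\theta$ is missed with probability about $e^{-\theta}$, and it then contributes about $\theta\log\theta$. Its tilted contribution is harmless only if $s\log\theta<1$. Symbols with $\theta>k$ are missed so rarely that a union bound disposes of them. This leaves the condition $s\log k<1$, which is $L<L_k$.

The proof has three steps.
\begin{enumerate}
\item Under Poisson sampling, each term of the sum has mean below $1/2$ by a definite margin (Lemma~\ref{lem:mean}).
\item The joint transform of a term and its count is close to that of a Gaussian model shifted by this margin, and it decays up to high frequencies (Lemma~\ref{lem:one}).
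\item When we condition on the sample size, the largest error terms cancel by parity (Lemma~\ref{lem:mult}). Fourier inversion then compares the two tails.
\end{enumerate}
We now state the first two steps; their proofs are in Appendices~\ref{app:mean} and~\ref{app:one}. The first strengthens, for our rule, the Poisson inequality that underlies the theorem of Braess and Sauer.

\begin{lemma}\label{lem:mean}
If $N\sim\Poi(\theta)$ with $\theta\ge0$, then $\displaystyle\EE[D(\theta,f(N))]\le\frac12-\frac1{100(1+\theta)}$.
\end{lemma}

For the upper bound we fix $\eta\in(0,1)$ and take $k$ large in terms of $\eta$. The positive constants $c,C$ depend only on $\eta$ and may change from line to line. The notation $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$, $p$, and $\delta$. Set $s_0=(1-\eta/3)/\log k$, and truncate the terms of~\eqref{eq:split} by
\[
y_\theta(j)=\begin{cases}0&\text{if }\theta>k\text{ and }j<\theta/2,\\ D(\theta,f(j))&\text{otherwise.}\end{cases}
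\]
For $N\sim\Poi(\theta)$ and a standard normal $\xi$, define $\sigma_\theta=\max(1,\sqrt\theta)$, $\mu_\theta=\frac12-\EE[y_\theta(N)]$, and
\begin{align*}
\varphi_\theta(z,w)&=\EE\exp\big(zy_\theta(N)+\ii w(N-\theta)/\sigma_\theta\big),\\
\gamma_\theta(z,w)&=\EE\exp\big(z(\xi^2/2-\mu_\theta)+\ii w\xi\big)=\frac{e^{-\mu_\theta z}}{\sqrt{1-z}}\exp\Big(-\frac{w^2}{2(1-z)}\Big).
\end{align*}

\begin{lemma}\label{lem:one}
Let $z=s+\ii t$ with $0\le s\le s_0$, and let $|w|\le\pi\sigma_\theta$. Put
\[
\omega=(1+|t|)^C(1+|w|)^{-6},\qquad m_\theta=(1-s)^{-1/2}e^{-s\mu_\theta/2}\ge1.
\]
\begin{enumerate}
\item[(a)] We have $c\sigma_\theta^{-2}\le\mu_\theta\le C\sigma_\theta^{-2}$. Moreover $\varphi_\theta-\gamma_\theta=d^-_\theta+d^+_\theta$, where $d_\theta^-$ is odd in $w$ and
\[
|d^-_\theta|\le C\sigma_\theta^{-1}|w|(|z|+|w|)\,\omega,\qquad|d^+_\theta|\le C\sigma_\theta^{-2}(|z|^2+w^2)\,\omega.
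\]
\item[(b)] Both $|\varphi_\theta|$ and $|\gamma_\theta|$ are at most $\min(C\omega,m_\theta)$.
\item[(c)] If $\theta\ge C$ and $|t|\le\theta$, both are at most $m_\theta(1+t^2+w^2)^{-c_0}$, for a constant $c_0>0$.
\end{enumerate}
The bounds on $\gamma_\theta$ in (b) and (c) hold for all real $w$.
\end{lemma}

\section{Analysis}

Let $S=\sum_iy_{\theta_i}(N_i)$, where the counts are multinomial, and let $M(z)=\EE[e^{zS}]$. We abbreviate the subscript $\theta_i$ to $i$. Thus $W=\sum_i\sigma_i^{-2}$, and the total shift $\mu=\sum_i\mu_i$ satisfies $cW\le\mu\le CW$. We begin by comparing $M$ with the transform of $G-\mu$.

\begin{lemma}\label{lem:mult}
Let $k^{-1/2}\le s\le s_0$. Then
\begin{equation}\label{eq:crude}
M(s)\le C\sqrt k\,(1-s)^{-a}e^{-s\mu/2}.
\end{equation}
If in addition $W\le k^{2/3}$, then for $z=s+\ii t$ with $|t|\le T:=k/(4W)$,
\begin{equation}\label{eq:fine}
\big|M(z)-(1-z)^{-a}e^{-\mu z}\big|\le CW|z|^2(1-s)^{-a}e^{-s\mu/4}(1+t^2)^{-ck}.
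\end{equation}
\end{lemma}

\begin{proof}
Let $n'=\sum_i\sigma_i^2\in[n,n+k]$ and $\lambda_i=\sigma_i^2/n'$, and assume that $\lambda_1$ is the largest weight. For $v\in\RR$ put $w_i=\sqrt{\lambda_i}\,v$. Functions with subscript $i$, including $\omega_i$, are evaluated at $(z,w_i)$. Multinomial counts are independent Poisson counts conditioned on their sum, so Fourier inversion in the sum (Bartlett's formula~\cite{Bar}) gives
\begin{equation}\label{eq:bartlett}
M(z)=\Lambda\int_{|v|\le\pi\sqrt{n'}}\ \prod_{i}\varphi_i\ \frac{dv}{\sqrt{2\pi}},\qquad\Lambda=\frac1{\sqrt{2\pi n'}\,\Pr(\Poi(n)=n)}\le2.
\end{equation}
For $z=s$ we have $|\varphi_1|\le C(1+|v|/\sqrt k)^{-6}$ and $|\varphi_i|\le m_i$. Since $m:=\prod_im_i=(1-s)^{-k/2}e^{-s\mu/2}$, this proves~\eqref{eq:crude}.

Now suppose $W\le k^{2/3}$. The Cauchy--Schwarz inequality gives $Wn'\ge k^2$. As $|z|^2\ge1/k$, it follows that
\begin{equation}\label{eq:kn}
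k/n'\le W/k\le W|z|^2.
\end{equation}
In particular, Stirling's formula gives $|\Lambda-1|\le Ck/n'\le CW|z|^2$.

For $\tau\in[0,1]$ let $\varphi_i^\tau=(1-\tau)\gamma_i+\tau\varphi_i$, which also obeys parts (b) and (c) of Lemma~\ref{lem:one}. We claim that for every set $J$ of at most two indices,
\begin{equation}\label{eq:product}
\prod_{i\in J}\omega_i\prod_{i\notin J}|\varphi_i^\tau|\le Cm\,(1+t^2)^{-ck}(1+|v|)^{-6}.
\end{equation}
Call $i$ \emph{heavy} if $\sigma_i^2\ge T$. At most $WT=k/4$ indices are not heavy, and their total weight is at most $kT/(4n')\le1/16$. Since $T\ge k^{1/3}/4$, part (c) applies to heavy indices and gives
\[
|\varphi_i^\tau|\le m_i(1+t^2)^{-c_0/2}(1+\lambda_iv^2)^{-c_0/2}.
\]
We use this bound for the heavy indices outside $J\cup\{1\}$, the bound $C\omega_i$ on $J\cup\{1\}$, and the bound $m_i$ elsewhere. There are at least $k/2$ factors of the first kind. They supply $(1+t^2)^{-ck}$ and absorb the powers of $1+|t|$ in the $\omega_i$. For the decay in $v$, let $\lambda_0=\min(c_0/12,1/10)$. If $\lambda_1\ge\lambda_0$, it comes from $\omega_1$. Otherwise $1+\lambda_iv^2\ge(1+\lambda_0v^2)^{\lambda_i/\lambda_0}$ for all $i$. The factors of the first kind then have total weight at least $1/2$, so they supply $(1+\lambda_0v^2)^{-3}$. This proves~\eqref{eq:product}. For $\tau=0$ it holds for all real $v$.

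Write $d_i=d_i^-+d_i^+$. Taylor's formula in $\tau$ reads
\[
\prod_i\varphi_i-\prod_i\gamma_i=\sum_id_i\prod_{j\ne i}\gamma_j+\int_0^1(1-\tau)\sum_{i\ne j}d_id_j\prod_{l\ne i,j}\varphi^\tau_l\,d\tau.
\]
In the first sum, the terms containing $d_i^-$ are odd in $v$ and integrate to zero. By~\eqref{eq:kn} and $\sum_i|w_i|\le\sqrt k|v|$,
\begin{align*}
\sum_i\sigma_i^{-2}(|z|^2+w_i^2)&=W|z|^2+kv^2/n'\le W|z|^2(1+|v|)^2,\\
\sum_i\sigma_i^{-1}|w_i|(|z|+|w_i|)&\le\frac{|v|}{\sqrt{n'}}\big(k|z|+\sqrt k|v|\big)\le\sqrt W|z|(1+|v|)^2.
\end{align*}
Hence, by Lemma~\ref{lem:one}(a) and~\eqref{eq:product}, replacing $\prod_i\varphi_i$ with $\prod_i\gamma_i$ in~\eqref{eq:bartlett} costs at most
\begin{equation}\label{eq:cost}
CW|z|^2(1+W|z|^2)\,m\,(1+t^2)^{-ck}.
\end{equation}
By~\eqref{eq:kn} and~\eqref{eq:product}, replacing $\Lambda$ with $1$ and extending the integral to $\RR$ cost no more. What remains is
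\[
\int_\RR\prod_i\gamma_i\,\frac{dv}{\sqrt{2\pi}}=(1-z)^{-a}e^{-\mu z}.
\]
Finally, $1+W|z|^2\le(1+Ws)(1+kt^2)\le Ce^{s\mu/4}(1+t^2)^{ck/2}$, so~\eqref{eq:cost} implies~\eqref{eq:fine}.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1)$ and $k\ge k_0(\eta)$. For all $n\ge1$ and $p\in\Delta_k$, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $L\le(1-\eta)L_k$, then $\KL(p\vv\ps)\le x_{k,\delta}/n$. If also $n\ge k$, then $\KL(p\vv\ps)\le x_{k,\delta}/(n+k/7)$.
\item[(ii)] If $L\le k/10$, then $n\KL(p\vv\ps)\le k/2+(1+\eta)(L+L_k)\log k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S'=\sum_iD(\theta_i,f(N_i))$. By the Chernoff bound for binomials,
\begin{equation}\label{eq:trunc}
\Pr(S'\ne S)\le\sum_{i:\theta_i>k}e^{-\theta_i/8}\le\sum_{i:\theta_i>k}\frac{ke^{-k/8}}{\theta_i}\le ke^{-k/8}\min(W,1).
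\end{equation}

(i) Write $x=x_{k,\delta}$ and define
\[
s=1-\frac{a-1}x+\frac1{\sqrt k},\qquad K=e^{-sx}(1-s)^{-a},\qquad\rho=\frac K{\sqrt k}\min\Big(\mu,\frac1s\Big).
\]
By~\eqref{eq:quantile}, $k^{-1/2}\le s\le(\sqrt{1-\eta}+o(1))/\log k\le s_0$. We have
\begin{equation}\label{eq:tilt}
g(y)=Ke^{-s(y-x)}g_s(y),
\end{equation}
where $g_s$ is the gamma density with shape $a$ and rate $1-s$. Its mode is $(a-1)/(1-s)=x+O(\sqrt k)$. By Stirling's formula, $g_s\le C/\sqrt k$ everywhere and $g_s\ge c/\sqrt k$ on $[x,x+\sqrt k]$. Integrating~\eqref{eq:tilt} from $x$ to $x+\min(\mu,1/s)$ gives
\begin{equation}\label{eq:gain}
\Pr(G>x+\mu)\le\delta-c\rho.
\end{equation}
Markov's inequality gives $K\ge\delta\ge e^{-L_k}$, so the right side of~\eqref{eq:trunc} is $o(\rho)$. We next show that
\begin{equation}\label{eq:goal}
\Pr(S>x)\le\Pr(G>x+\mu)+o(\rho).
\end{equation}

If $W>k^{2/3}$, then $\rho\ge K/\sqrt k$ and $s\mu\ge ck^{1/6}$. By~\eqref{eq:crude}, $\Pr(S>x)\le C\sqrt kKe^{-s\mu/2}=o(\rho)$.

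If $W\le k^{2/3}$, we use Selberg's majorants~\cite{Vaa}. For each $b>0$ there is a continuous function $h_b\ge\mathbf 1_{[0,b]}$ with $\int h_b=b+2\pi/T$ whose transform $\hat h_b(t)=\int h_b(y)e^{-\ii ty}dy$ vanishes for $|t|\ge T$. The mixture $h=\int_0^\infty se^{-sb}h_b\,db$ lies above $e^{-sy}\mathbf 1_{y\ge0}$, at $L^1$ distance $2\pi/T$ from it. Hence $|\hat h(t)|\le1/|z|+2\pi/T\le C/|z|$ for $|t|\le T$, where $z=s+\ii t$. Define
\[
H(y)=e^{s(y-x)}h(y-x)=\frac1{2\pi}\int_{-T}^T\hat h(t)e^{z(y-x)}dt,
\]
so that $\Pr(S>x)\le\EE[H(S)]$. By~\eqref{eq:fine},
\[
\big|\EE[H(S)]-\EE[H(G-\mu)]\big|\le CKWe^{-s\mu/4}\int_\RR|z|(1+t^2)^{-ck}dt\le Cs\,\frac{K}{\sqrt k}\,We^{-s\mu/4}.
\]
By~\eqref{eq:tilt},
\[
\EE[H(G-\mu)]-\Pr(G>x+\mu)\le\frac{2\pi}T\sup_ye^{s(y-x)}g(y+\mu)\le\frac Ck\,\frac K{\sqrt k}\,We^{-s\mu}.
\]
Since $We^{-s\mu/4}\le C\min(\mu,1/s)$, both errors are at most $Cs\rho\le C\rho/\log k$. This proves~\eqref{eq:goal}.

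Together, \eqref{eq:trunc}, \eqref{eq:gain}, and~\eqref{eq:goal} give $\Pr(S'>x)\le\delta$, and the first claim follows from~\eqref{eq:split}. If $n\ge k$, then $F\ge n+0.49k$ and $x\le0.56k$ imply
\[
D(n,F)\ge\frac{(0.49k)^2}{2(n+0.49k)}\ge\frac{0.08k^2}n\ge\frac{xk}{7n}.
\]
So on the event $S'\le x$, the loss is at most $\frac xn(1-\frac k{7n})\le x/(n+k/7)$.

(ii) Apply~\eqref{eq:crude} with $s=s_0$. With probability at least $1-\delta/2$,
\[
S\le\frac{-a\log(1-s_0)+L+\log(2C\sqrt k)}{s_0}\le\frac k2+\frac{ks_0}4+\frac L{s_0}+O\Big(\frac k{\log^2k}\Big).
\]
Here $ks_0/4\le L_k\log k$ and $1/s_0\le(1+\eta/2)\log k$. The probability in~\eqref{eq:trunc} is at most $\delta/2$, which completes the proof.
\end{proof}

For $\eps\le1/3$ and large $k$, the integer $n=\lceil x_{k,\delta}/\eps-k/7\rceil$ is at least $k$. Part (i) thus gives the upper bound in~\eqref{eq:sc}.

\section{Lower bound}

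We now show that no estimator saves more than $O(k)$ samples over $\ps$, and deduce that the threshold $L_k$ is sharp. In the limit $n\to\infty$ with $k$ and $\delta$ fixed, the chi-squared quantile is a lower bound by classical local asymptotic minimax theory. The next theorem holds at every sample size. In this section and the corresponding appendices, all constants are absolute.

\begin{theorem}\label{thm:lower}
Let $k$ be sufficiently large, $L\le k$, and $n\ge1$. For every estimator $\hat p$ there is a $p\in\Delta_k$ with
\[
\Pr\Big(\KL(p\vv\hat p)>\frac{x_{k,\delta}}{n+Ck}\Big)>\delta.
\]
\end{theorem}

This implies the lower bound in~\eqref{eq:sc}. The proof is a sphere-covering argument, as in converses for lossy compression~\cite{KV}: we bound the posterior mass of a KL ball through its volume. We measure volume by $dV=\prod_ip_i^{-1/2}\,dp_2\cdots dp_k$. Let $v(r)=(2\pi r)^a/\Gamma(a+1)$ be the volume of a Euclidean ball of radius $\sqrt{2r}$ in $\RR^{k-1}$. For $q\in\Delta_k$ with positive entries, put
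\[
\kappa(q)=\frac1k\sum_i\frac1{q_i}\ge k.
\]

We draw $p$ from the Dirichlet prior with all parameters $3/2$. The posterior is Dirichlet with parameters $N_i+3/2$. Its density with respect to $V$ is proportional to $\exp(-(n+k)\KL(\hat p^1\vv p))$, where $\hat p^1$ is the Laplace estimator. We need three lemmas, proved in Appendices~\ref{app:center}--\ref{app:reverse}.

\begin{lemma}\label{lem:center}
Let $0<r\le1/2$ and $q\in\Delta_k$. There is a $q'\in\Delta_k$ with $q'_i\ge\hat p_i^1/22$ for all $i$ such that $\{p:\KL(p\vv q')\le r\}$ has at least the posterior mass of $\{p:\KL(p\vv q)\le r\}$.
\end{lemma}

\begin{lemma}\label{lem:volume}
For $q$ with positive entries and $r>0$, we have $V\{p:\KL(p\vv q)\le r\}\le v(r)e^{C\kappa(q)r}$.
\end{lemma}

\begin{lemma}\label{lem:reverse}
For $q$ with positive entries and $r>0$, we have $V\{p:\KL(q\vv p)\le r\}\ge v(r)e^{-\kappa(q)r}$. If $p$ has $V$-density proportional to $e^{-\lambda\KL(q\vv p)}$ with $\lambda>0$, then
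\[
\Pr(\KL(q\vv p)>r)\ge\Pr\big(G>(\lambda+\kappa(q))r\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An estimator may discard samples, so after increasing $C$ by one we may assume $n\ge k$. Let $x=x_{k,\delta}\le3k$ and $r=x/(n+C_0k)\le3/C_0$, where the large constant $C_0$ is chosen last. Let $\kappa=\kappa(\hat p^1)$, and let $\Pi$ be the posterior probability that $\KL(p\vv\hat p)>r$. It suffices to show that $\EE[\Pi]>\delta$.

We first claim that there are constants $c_1,C_1$ such that
\begin{equation}\label{eq:posterior}
\Pi\ge\Pr\big(G>(n+C_1\kappa)r\big)\qquad\text{for every sample with }\kappa r\le c_1k.
\end{equation}
By Lemmas~\ref{lem:center} and~\ref{lem:volume}, $1-\Pi$ is at most the posterior mass of a set of volume at most $v(r)e^{C\kappa r}$. Put $C'=8(C+2)$, $c_1=1/C'$, and $r'=(1+C'\kappa r/k)r\le2r$. Then
\[
v(r')e^{-\kappa r'}\ge v(r)e^{C'\kappa r/8-2\kappa r}=v(r)e^{C\kappa r}.
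\]
By Lemma~\ref{lem:reverse}, the set $\{p:\KL(\hat p^1\vv p)\le r'\}$ has at least as much volume. It is a superlevel set of the posterior density, so it also has at least as much posterior mass. The second part of the lemma now gives $\Pi\ge\Pr(G>(n+k+\kappa)r')$. Since $(n+k)r\le3k$ and $k\le\kappa$, we obtain~\eqref{eq:posterior} with $C_1=3C'+3$.

It remains to average over the sample. We have $\EE[1/(N_i+1)\mid p]\le1/((n+1)p_i)$ and $\EE[1/p_i]=3k-2$. Hence $\EE[\kappa]\le6k$. Put $b=C_0kr$ and $U=C_1\kappa r$, so that
\[
(n+C_1\kappa)r=x-b+U,\qquad\EE[U]\le6C_1b/C_0.
\]
Let $h=g(x)/\delta$ be the hazard rate of $G$ at $x$. The hazard rate is increasing, so $h\ge g(a-1)\ge c/\sqrt k$. From $(\log g)'(y)=(a-1)/y-1$ we see that $g$ decreases on $[x,\infty)$ and that $g\ge cg(x)$ on $[x-\sqrt k,x]$. Therefore, for $u\ge0$,
\[
\Pr(G>x-b/2)\ge\delta\big(1+c\min(hb,1)\big),\qquad\Pr(G>x+u)\ge\delta\big(1-\min(hu,1)\big).
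\]
Let $c_2=\min(c_1/3,1/C_1)$ and take $C_0\ge24/c_2$. There are three cases.
\begin{itemize}
\item If $\kappa\le12k$, which has probability at least $1/2$, then~\eqref{eq:posterior} applies and $U\le b/2$. Thus $\Pi\ge\delta(1+c\min(hb,1))$.
\item If $12k<\kappa\le c_2C_0k$, then~\eqref{eq:posterior} applies and $U\le b$. Thus $\Pi\ge\delta$.
\item If $\kappa>c_2C_0k$, which has probability at most $6/(c_2C_0)$, then $\Pi\ge\delta(1-\min(hU,1))$. This follows from~\eqref{eq:posterior} when $\kappa r\le c_1k$. Otherwise it is trivial, because $hU\ge c\sqrt k\ge1$.
\end{itemize}
The expected shortfall in the last case is at most $\delta\min(h\EE[U],6/(c_2C_0))\le(C/C_0)\delta\min(hb,1)$. So $\EE[\Pi]\ge\delta+(c/2-C/C_0)\delta\min(hb,1)$, which exceeds $\delta$ for large $C_0$.
\end{proof}

To locate the threshold, we combine Theorem~\ref{thm:lower} with the hidden-symbol construction of~\cite{Mou,HOE}. Of the total exponent $L$, we spend $L_k$ on the chi-squared fluctuation and the rest on hiding a symbol.

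\begin{corollary}\label{cor:threshold}
Let $\eta\in(0,1)$, $k\ge k_0(\eta)$, $L\ge L_k$, and $n\ge(k+L)\log^2k$. For every estimator $\hat p$ there is a $p\in\Delta_k$ with
\[
\Pr\Big(n\KL(p\vv\hat p)>\frac k2+(1-\eta)(L+L_k)\log k\Big)>\delta.
\]
\end{corollary}

\begin{proof}
Let $m=\lceil k/\log^2k\rceil$, $\delta'=2e^{-L_k}$, and $\alpha=1-e^{-(L-L_k)/n}$. Then $\alpha\le1/\log^2k$ and $n\alpha=(1-o(1))(L-L_k)$. Let $q'$ be the normalized restriction of $\hat p$ to $[k-m]$, chosen arbitrarily if the restriction vanishes, and let $\tau=\sum_{j>k-m}\hat p_j$. On samples with values in $[k-m]$, $q'$ is an estimator for that smaller alphabet. Theorem~\ref{thm:lower} provides $p'\in\Delta_{k-m}$ under which
\[
\KL(p'\vv q')>r':=x_{k-m,\delta'}/(n+Ck)
\]
with probability greater than $\delta'$.

Let $p$ give mass $\alpha$ to a uniformly random symbol $J>k-m$ and equal $(1-\alpha)p'$ on $[k-m]$. With probability $(1-\alpha)^n=e^{L_k-L}$ the symbol $J$ is not observed. Given this event, the sample is drawn from $p'$ and is independent of $J$. At least half of the values of $J$ have $\hat p_J\le2\tau/m$. By the chain rule, with probability greater than $e^{L_k-L}\delta'/2=\delta$,
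\[
\KL(p\vv\hat p)>(1-\alpha)r'+\alpha\log(m/2).
\]
The same then holds for some fixed value of $J$. Since $1\ll L_k\ll k$, the moderate deviation principle for chi-squared variables gives
\[
x_{k-m,\delta'}=\frac{k-m}2+(1+o(1))\sqrt{kL_k}=\frac k2+(2+o(1))L_k\log k.
\]
Also $n(1-\alpha)r'\ge x_{k-m,\delta'}-O(k/\log^2k)$ and $n\alpha\log(m/2)=(1-o(1))(L-L_k)\log k$. Adding the two contributions proves the claim.
\end{proof}

If $L\ge(1+\eta)L_k$ and $k$ is large, then~\eqref{eq:quantile} gives
\[
x_{k,\delta}-\frac k2\le2\sqrt{LL_k}\log k+L\le(1-\eta')(L+L_k)\log k
\]
for some $\eta'>0$ depending only on $\eta$. Corollary~\ref{cor:threshold}, applied with $\eta'$, yields the last assertion of Theorem~\ref{thm:main}.

\section{Conclusion}

For large alphabets, a fixed smoothing rule obeys the chi-squared quantile of the KL loss for every distribution and sample size, and it is within $O(k)$ samples of optimal. This holds until $\log(1/\delta)$ reaches $k/(4\log^2k)$, after which the quantile is out of reach for every estimator. It remains open to find the smallest alphabet size for which~\eqref{eq:main} can hold at a given $\delta$, and the exact coefficient of $k$ in~\eqref{eq:sc}.

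\appendix

\section{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

The case $\theta=0$ is immediate, so let $\theta>0$. Let $\psi$ be the digamma function, and let $E_1(\theta)=\int_\theta^\infty e^{-u}du/u\ge e^{-\theta}/(1+\theta)$. We use the identity
\[
\EE[\psi(N+1)]=\log\theta+E_1(\theta),
\]
familiar from entropy estimation~\cite{Gra}. It holds because both sides have derivative $(1-e^{-\theta})/\theta$ and tend to $\psi(1)$ as $\theta\to0$. Since $\theta\,\EE[h(N)]=\EE[Nh(N-1)]$, we get
\[
\EE[D(\theta,f(N))]=\EE[u(N)]-\theta E_1(\theta),
\]
where $u(0)=f(0)$ and $u(j)=j(\psi(j)-\log f(j-1))+f(j)-j$ for $j\ge1$. Direct evaluation gives $u(1)=1.136\ldots$ and $u(2)=0.125\ldots$. For $j\ge3$ we have $f(j-1)=j-1/3$, and
\[
\psi(j)\le\log j-\frac1{2j}-\frac1{12j^2}+\frac1{120j^4},\qquad-\log\Big(1-\frac1{3j}\Big)\le\frac1{3j}+\frac1{18j^2}+\frac1{72j^3}.
\]
Hence
\[
u(j)\le\frac12-\frac1{36j}+\frac1{72j^2}+\frac1{120j^3}\le\frac12-\frac1{45j}.
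\]
The function $\tilde u(j)=u(j)-\frac12+\frac1{100(j+1)}$ therefore satisfies $\tilde u(1)\le0.65$, $\tilde u(2)\le-0.36$, and $\tilde u(j)\le0$ for all other $j$. It follows that
\[
\EE[\tilde u(N)]-\theta E_1(\theta)\le\theta e^{-\theta}\Big(0.83-0.18(1+\theta)-\frac1{1+\theta}\Big)\le0,
\]
because $2\sqrt{0.18}>0.83$. Jensen's inequality gives $\EE[1/(N+1)]\ge1/(1+\theta)$, which finishes the proof.\qed

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Write $\sigma=\sigma_\theta$ and $\gamma(z,w)=(1-z)^{-1/2}e^{-w^2/(2(1-z))}$. Let $r^-$ and $r^+$ be the odd and even parts of $\varphi_\theta-\gamma$ as a function of $w$. We first prove that every partial derivative $\partial$ in $(z,w)$ of order zero, one, or two satisfies
\begin{equation}\label{eq:smooth}
|\partial\gamma|+\sigma|\partial r^-|+\sigma^2|\partial r^+|\le C\omega.
\end{equation}
The bound on $\partial\gamma$ follows from the formula for $\gamma$ and holds for all real $w$. If $\theta$ is at most a constant, then so are $\sigma$ and $|w|$, and $y_\theta(N)\le C+N$. In that case~\eqref{eq:smooth} is clear. So assume that $\theta$ exceeds a large constant. Fix a smooth function $\chi$ with $\mathbf 1_{[-1/4,1/4]}\le\chi\le\mathbf 1_{[-1/2,1/2]}$. Split the expectation defining $\varphi_\theta$ into a central part, with weight $\chi(N/\theta-1)$, and the remaining outer part.

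\paragraph{The outer part.}
For $|j-\theta|>\theta/4$ we have $\Pr(N=j)\le e^{-D(j,\theta)}$ and $D(j,\theta)\ge c(j+\theta)$. We claim that
\[
sy_\theta(j)\le(1-\eta/6)D(j,\theta).
\]
Choose a constant $b\in(0,1/10)$ with $D(b,1)\ge1-\eta/6$. If $j>b\theta$, then $y_\theta(j)\le C(j+\theta)$, and the claim holds because $s\le1/\log k$. If $j\le b\theta$ and $\theta>k$, then $y_\theta(j)=0$. If $j\le b\theta$ and $\theta\le k$, then
\[
y_\theta(j)\le\theta\log(\theta/0.49)-\theta+j+1\le\theta\log k,
\]
so $sy_\theta(j)\le(1-\eta/3)\theta\le(1-\eta/6)D(j,\theta)$. This proves the claim. Differentiating in $(z,w)$ only introduces factors polynomial in $j+\theta$. Hence the outer part and its derivatives are at most $Ce^{-c\theta}$. This is at most $C\sigma^{-2}\omega$, as $|w|\le\pi\sigma$.

\paragraph{The central part.}
The functions
\[
h_1(x)=\frac{(1+x)\log(1+x)-x}{x^2},\qquad h_2(x)=\frac{x-\log(1+x)}{x^2}
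\]
are analytic on $(-1,1)$ and equal $1/2$ at zero. Binet's formula states that $j!=\sqrt{2\pi j}\,(j/e)^je^{h_3(1/j)}$, where $h_3(x)=2\int_0^\infty\frac{\arctan(xu)}{e^{2\pi u}-1}du$ is smooth on $\RR$. For small $\epsilon$ of either sign, define
\begin{align*}
A(\epsilon,y)&=y^2h_1(\epsilon y)+\tfrac12\log(1+\epsilon y)+h_3\big(\epsilon^2/(1+\epsilon y)\big),\\
B(\epsilon,y)&=(y+\tfrac23\epsilon)^2\,h_2(\epsilon y+\tfrac23\epsilon^2),\\
Q(\epsilon,z,y)&=(2\pi)^{-1/2}\chi(\epsilon y)e^{-A(\epsilon,y)+zB(\epsilon,y)},\qquad\Phi(\epsilon,z,w)=\int_\RR Q(\epsilon,z,y)e^{\ii wy}dy.
\end{align*}
On $|\epsilon y|\le1/2$ we have $A\ge y^2/3-C$ and $0\le B\le y^2+C$. There, each derivative of $A$, $B$, and $\chi(\epsilon y)$ is bounded by a polynomial in $y$. So each derivative of $Q$ of bounded order is at most $C(1+|t|)^Ce^{-y^2/5}$. Integrating by parts eight times, each derivative of $\Phi$ of order at most four is at most $C(1+|t|)^C(1+|w|)^{-8}$.

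For $\epsilon=1/\sigma$ and $y_j=\epsilon(j-\theta)$, the central part equals
\begin{equation}\label{eq:central}
\epsilon\sum_{j\in\mathbb Z}Q(\epsilon,z,y_j)e^{\ii wy_j}=\sum_{l\in\mathbb Z}e^{2\pi\ii l\theta}\,\Phi(\epsilon,z,w+2\pi l\sigma),
\end{equation}
by Poisson summation. Since $|w|\le\pi\sigma$, the terms with $l\ne0$ and their derivatives contribute at most $C(1+|t|)^C\sigma^{-8}\le C\sigma^{-2}\omega$. For the term $l=0$, note that $\Phi(0,z,w)=\gamma(z,w)$. Also $Q(-\epsilon,z,-y)=Q(\epsilon,z,y)$, so $\Phi(\epsilon,z,-w)=\Phi(-\epsilon,z,w)$. The odd and even parts of $\Phi-\gamma$ in $w$ are thus its odd and even parts in $\epsilon$. Taylor's formula in $\epsilon$ bounds them, and their derivatives, by $C\epsilon\omega$ and $C\epsilon^2\omega$. This proves~\eqref{eq:smooth}.

\paragraph{Parts (a) and (b).}
Truncation only lowers the mean, so Lemma~\ref{lem:mean} gives $\mu_\theta\ge c\sigma^{-2}$. Also $\mu_\theta=-\partial_zr^+(0,0)\le C\sigma^{-2}$. Take $d^-_\theta=r^-$ and $d^+_\theta=r^++(1-e^{-\mu_\theta z})\gamma$. The function $d^+_\theta$ obeys the same derivative bounds as $r^+$, and it vanishes together with its gradient at $(0,0)$. Further, $d_\theta^-(z,0)=0$, and $\partial_wd_\theta^-(0,0)=0$ because $\EE[N]=\theta$. The bounds in (a) follow from Taylor's formula when $|z|,|w|\le1$. Otherwise they follow directly from~\eqref{eq:smooth}, using $|d^-_\theta|\le C\sigma^{-1}|w|\omega$.

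In (b), the bound $C\omega$ follows from~\eqref{eq:smooth}. Clearly $|\gamma_\theta|\le m_\theta$, and by (a),
\[
|\varphi_\theta(z,w)|\le\varphi_\theta(s,0)\le(1-s)^{-1/2}e^{-s\mu_\theta}(1+C\mu_\theta s^2)\le m_\theta.
\]

\paragraph{Part (c).}
Put $R^2=t^2+w^2$. The bound on $\gamma_\theta$ follows from
\begin{equation}\label{eq:gauss}
\frac{|\gamma(z,w)|}{\gamma(s,0)}\le(1+t^2)^{-1/4}\exp\Big(-\frac{w^2}{4(1+t^2)}\Big)\le(1+R^2)^{-1/4}.
\end{equation}
For $\varphi_\theta$ we use van der Corput's estimates~\cite[Theorems 5.9 and 5.11]{Tit}. Let $\phi$ be a smooth real function on an interval of length at most $\sigma$, and let $\lambda\le1$. The sum of $e^{\ii\phi(j)}$ over the integers in the interval is $O(\sigma\lambda^{1/2}+\lambda^{-1/2})$ if $|\phi''|\asymp\lambda$, and $O(\sigma\lambda^{1/6}+\sigma^{1/2}\lambda^{-1/6})$ if $|\phi'''|\asymp\lambda$.

The left side of~\eqref{eq:central} has weights $\epsilon Q(\epsilon,s,y_j)$ and phase $\phi(j)=tD(\theta,j+2/3)+wy_j$. On $[\theta/2,3\theta/2]$ we have $|\phi''|\asymp|t|/\theta$ and $|\phi'''|\asymp|t|/\theta^2$. On the block $l\le y_j<l+1$, the maximum and the total variation of the weights are at most $C\epsilon e^{-l^2/10}$. We sum by parts on each block and add the outer part. This gives
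\[
|\varphi_\theta|\le\begin{cases}C\big((|t|/\theta)^{1/2}+|t|^{-1/2}\big)&\text{for }1\le|t|\le\theta^{3/4},\\ C\big((|t|/\theta^2)^{1/6}+\theta^{1/12}|t|^{-1/6}\big)&\text{for }\theta^{3/4}\le|t|\le\theta.\end{cases}
\]
Hence $|\varphi_\theta|\le C(1+|t|)^{-1/18}$ for $|t|\le\theta$. A weighted geometric mean with the bound $C\omega$ gives $|\varphi_\theta|\le C(1+R^2)^{-2c_0}$ for some $c_0\in(0,1/8]$. As $m_\theta\ge1$, this proves (c) when $R$ exceeds a constant $R_0$.

For $R\le R_0$, regard $|\varphi_\theta(s+\ii t,w)/\varphi_\theta(s,0)|^2$ and $|\gamma(s+\ii t,w)/\gamma(s,0)|^2$ as functions of $(t,w)$. Both attain their maximum value $1$ at the origin. By~\eqref{eq:smooth}, their second derivatives differ by at most $C/\sigma$. By~\eqref{eq:gauss}, the first is therefore at most
\[
(1+R^2)^{-1/2}+CR^2/\sigma\le(1+R^2)^{-1/4}
\]
once $\theta$ is large enough. Since $\varphi_\theta(s,0)\le m_\theta$, part (c) follows.\qed

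\section{Proof of Lemma~\ref{lem:center}}\label{app:center}

We may assume that $q$ has positive entries, since otherwise its ball has posterior mass zero. Fix $i$, and vary $u=q_i$ while rescaling the other entries proportionally. We show that the posterior mass of the ball is nondecreasing for $u\le\hat p^1_i/20$. The lemma follows by raising $q_i$ to $\hat p^1_i/20$, if it is smaller, for $i=1,\dots,k$ in turn. Indeed, the later steps multiply $q_i$ by at least $\prod_j(1-\hat p_j^1/20)\ge19/20$.

Write $\kl$ for the binary KL divergence and $\beta=p_i$. The chain rule gives
\[
\KL(p\vv q)=\phi(\beta):=\kl(\beta\vv u)+(1-\beta)\zeta,
\]
where $\zeta\ge0$ is the divergence between the normalized remaining coordinates. The variable $\zeta$ does not depend on $u$, and under the posterior it is independent of $\beta$. We condition on it. The density $\pi_i$ of $\beta$ increases up to its mode $(N_i+1/2)/(n+3k/2-2)\ge\hat p^1_i/3$.

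The strictly convex function $\phi$ is minimized at the point $\tilde u\ge u$ with $\logit\tilde u=\logit u+\zeta$. Its minimum value $-\log(u+(1-u)e^{-\zeta})$ is nonincreasing in $u$. The mass is zero while this value is at least $r$. Afterwards, $e^{-\zeta}\ge e^{-r}-u\ge1/2$, and $\{\phi\le r\}=[\beta_-,\beta_+]$ with $\beta_-<\tilde u<\beta_+<1$. The endpoints are continuous in $u$, and an endpoint in $(0,1)$ has derivative
\[
\beta_\pm'=\frac1{u(1-u)}\cdot\frac{\beta_\pm-u}{\logit\beta_\pm-\logit\tilde u}.
\]
In particular $\beta'_+>0$. This settles the initial range of $u$, if any, in which $\phi(0)\le r$ and hence $\beta_-=0$.

In the remaining range $\phi(0)>r$, so
\[
0>\phi(\beta_+)-\phi(0)\ge\beta_+\Big(\log\frac{\beta_+(1-u)}u-1-\zeta\Big).
\]
Thus $\beta_+\le2eu/(1-u)\le6u\le\hat p^1_i/3$, and $\pi_i(\beta_+)\ge\pi_i(\beta_-)$. In the formula for $\beta'_\pm$, replacing $\beta_\pm-u$ with $\beta_\pm-\tilde u$ can only lower $\beta'_+$ and raise $\beta'_-$. Since $\logit$ is concave on $(0,1/2]$, this shows that $\beta_+'\ge\beta_-'$. The derivative $\pi_i(\beta_+)\beta_+'-\pi_i(\beta_-)\beta_-'$ of the mass is therefore nonnegative.\qed

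\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

We start with two symbols. For $0<u\le1/2$ and $y>0$, we claim that
\begin{equation}\label{eq:length}
\int_{\kl(\beta\vv u)\le y^2/2}\frac{d\beta}{\sqrt{\beta(1-\beta)}}\le2y\min\Big(\sqrt2,\ 1+\frac{Cy^2}u\Big).
\end{equation}
The integral is the length of an interval in the coordinate $\alpha=2\arcsin\sqrt\beta-2\arcsin\sqrt u$. By Jensen's inequality,
\[
\kl(\beta\vv u)\ge-2\log\big(\sqrt{\beta u}+\sqrt{(1-\beta)(1-u)}\big)=-2\log\cos(\alpha/2)\ge\alpha^2/4.
\]
So $|\alpha|\le\sqrt2y$ on the interval. This gives the first bound, which implies the second unless $y\le c\sqrt u$ for a small constant $c$. For $|\alpha|\le2c\sqrt u$ and $1\le j\le4$, we have $\beta\asymp u$, $\partial_\alpha^j\beta=O(u^{1-j/2})$, and $\partial_\beta^j\kl=O(u^{1-j})$. Hence $\kl=\alpha^2/2+b\alpha^3+O(\alpha^4/u)$ with $b=O(u^{-1/2})$. The endpoints of the interval are then $\pm y-by^2+O(y^3/u)$, and~\eqref{eq:length} follows.

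For general $k$, sort $q$ in decreasing order. Put $P_j=p_1+\dots+p_j$, $Q_j=q_1+\dots+q_j\ge j/k$, and $\beta_j=p_j/P_j$. Then $P_j$ is a function of $\beta_{j+1},\dots,\beta_k$, and
\[
dV=\prod_{j=2}^k\frac{\sqrt{P_j}\,d\beta_j}{\sqrt{\beta_j(1-\beta_j)}},\qquad\KL(p\vv q)=\frac12\sum_{j=2}^ky_j^2,\qquad y_j=\sqrt{2P_j\kl(\beta_j\vv q_j/Q_j)}.
\]
Here $q_j/Q_j\le1/2$. By~\eqref{eq:length}, the $j$th factor of $dV$ gives the set $\{y_j\le y\}$ measure at most
\[
2y\min\big(\sqrt2,\ 1+Cy^2Q_j/(P_jq_j)\big).
\]
If $Q_j\ge7r$, then $P_j\ge Q_j/2$ on the ball. Otherwise we would have $\KL(p\vv q)\ge D(P_j,Q_j)\ge D(Q_j/2,Q_j)>Q_j/7$. For these $j$ the measure is at most $\int_{-y}^y(1+Cx^2/q_j)dx$. There are at most $7kr$ other indices, and for them we use the bound $\int_{-y}^y\sqrt2\,dx$.

Now integrate out $\beta_2,\dots,\beta_k$ in this order. At step $j$, the bound obtained so far depends on $\beta_j$ only through a nonincreasing function of $y_j$. The bounds on $\{y_j\le y\}$ therefore apply, and we obtain
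\[
V\{\KL(p\vv q)\le r\}\le2^{7kr/2}\,v(r)\,\EE\prod_{j=2}^k\Big(1+\frac{CY_j^2}{q_j}\Big),
\]
where $Y$ is uniform in the ball of radius $\sqrt{2r}$ in $\RR^{k-1}$. For a set $J$ of $l$ indices,
\[
\EE\prod_{j\in J}Y_j^2=\frac{(2r)^l}{(k+1)(k+3)\cdots(k+2l-1)}\le\Big(\frac{2r}k\Big)^l.
\]
So the expectation is at most $\prod_j(1+2Cr/(kq_j))\le e^{2C\kappa(q)r}$. Since $k\le\kappa(q)$, the lemma follows.\qed

\section{Proof of Lemma~\ref{lem:reverse}}\label{app:reverse}

Write $\kappa=\kappa(q)$. As for the classical likelihood criteria~\cite{Box}, the relevant transform is a ratio of gamma functions:
\[
Z(\lambda):=\int e^{-\lambda\KL(q\vv p)}dV=\frac{\prod_i\Gamma(\lambda q_i+1/2)\,q_i^{-\lambda q_i}}{\Gamma(\lambda+k/2)}.
\]
Stirling's formula gives $Z(\lambda)\sim(2\pi/\lambda)^a$ as $\lambda\to\infty$. From $(\log\Gamma)''(x)=\sum_{l\ge0}(x+l)^{-2}$ we get
\[
(\log Z)''(\lambda)=\int_0^\infty ye^{-\lambda y}H(y)\,dy,\qquad H(y)=\sum_i\sum_{l\ge0}e^{-(l+1/2)y/q_i}-\sum_{l\ge0}e^{-(l+k/2)y}.
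\]

We claim that $H(y)\ge ae^{-\kappa y}$. The function $\Psi(u)=\sum_{l\ge0}(u-l-1/2)_+$ satisfies $u_+^2/2-1/8\le\Psi(u)\le u_+^2/2$. Since $e^{-by}=y^2\int_0^\infty(x-b)_+e^{-xy}dx$ for $b\ge0$,
\[
H(y)=y^2\int_0^\infty\Theta(x)e^{-xy}dx,\qquad\Theta(x)=\sum_i\frac{\Psi(q_ix)}{q_i}-\Psi(x-a).
\]
It thus suffices to prove $\Theta(x)\ge a(x-\kappa)_+$. The bounds on $\Psi$ give
\[
\Theta(x)\ge\frac{x^2}2-\frac{k\kappa}8-\frac{(x-a)^2}2=a\Big(x-\frac a2-\frac{k\kappa}{8a}\Big)\ge a(x-\kappa).
\]
Also $\Theta(0)=0$, and almost everywhere
\[
\Theta'(x)=\sum_i\lfloor q_ix+1/2\rfloor-(\lfloor x-k/2\rfloor+1)_+.
\]
The first sum is a nonnegative integer strictly greater than $x-k/2$. So $\Theta'\ge0$ and $\Theta\ge0$, which proves the claim.

Summing the geometric series shows that $H(y)=a+O(y)$ near zero and that $H$ decays exponentially. Hence $\nu(dy)=(H(y)-ae^{-\kappa y})\,dy/y$ is a finite nonnegative measure, and
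\[
Z(\lambda)=\Big(\frac{2\pi}{\lambda+\kappa}\Big)^a\exp\Big(\int_0^\infty e^{-\lambda y}\nu(dy)\Big).
\]
Indeed, the logarithms of the two sides have the same second derivative, and their difference tends to zero at infinity. By uniqueness of Laplace transforms, the image of $V$ under $p\mapsto\KL(q\vv p)$ is the convolution of $e^{-\kappa y}\,dv(y)$ with the nonnegative measure $\sum_{j\ge0}\nu^{*j}/j!$. Keeping only the term $j=0$ gives the volume bound. After weighting by $e^{-\lambda y}$ and normalizing, the convolution becomes the law of $G/(\lambda+\kappa)$ plus an independent nonnegative variable. This gives the tail bound.\qed

\end{document}
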